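\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}[theorem]{Assumption}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\title[The number of HJB equations in mean-field type control]{On the number of HJB equations needed to solve smooth convex mean-field type control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

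\begin{document}

\begin{abstract}
A mean-field type control problem can be solved by mixing the solutions to several standard control problems, each of which requires one Hamilton--Jacobi--Bellman equation. For a smooth convex cost, the Frank--Wolfe method needs of the order of $1/\eps$ standard problems in the worst case to reach accuracy $\eps$. We prove that $O(\eps^{-n/(n+2)})$ are enough in state dimension $n$, if the cost is convex on signed measures and smooth for the Kantorovich--Rubinstein norm. The state equation may be any SDE with Lipschitz coefficients, a compact control set and a square integrable initial condition. This order is optimal in the worst case among methods which return a mixture of the computed distributions. For convex costs which are smooth for a Hilbertian seminorm, a second method needs a number of standard problems bounded by the metric entropy of the reachable set, up to a constant factor and a logarithmic term. Only standard problems are counted. Both methods also involve finite-dimensional convex programs and integrals, whose cost is not estimated.
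\end{abstract}

\maketitle

\section{Introduction}

\subsection{Contributions of the article}

\paragraph{Context}

In a mean-field type control problem, one minimizes a nonlinear function $\chi$ of the distribution of the final state of a controlled diffusion. Pfeiffer \cite{Pfe17} proposed a gradient method for such problems, based on the convexity of the closure $\cK$ of the set of reachable distributions. Each iteration minimizes a linear function over $\cK$. This is a standard control problem, solved with one Hamilton--Jacobi--Bellman (HJB) equation and one Fokker--Planck equation. We call this operation a \emph{pass}. The approach allows for degenerate noise, a controlled volatility and a nonconvex control set. Since passes are expensive, it raises a basic question: how many are needed to solve the problem with accuracy $\eps$?

No rate is proved in \cite{Pfe17}. The method is the Frank--Wolfe method \cite{FW56}, so $O(1/\eps)$ passes are enough when $\chi$ is smooth and convex. This is also the rate obtained for related mean-field problems in \cite{LiuP23,YYP26}, and it cannot be improved over the class of all convex sets of a given diameter \cite{Jag13,Lan13}. Faster rates are known under additional structure. Lavigne and Pfeiffer \cite{LP23} prove linear convergence for non-degenerate noise and a running cost which is strongly convex in the control; see also \cite{GH15} for strongly convex feasible sets. If $\chi$ depends on a fixed finite number of moments, cutting-plane methods apply \cite{NY83}. For the general dynamics of \cite{Pfe17} and costs depending on the whole distribution, we are not aware of any bound better than $O(1/\eps)$.

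\paragraph{Description of the methods}

We show that the worst-case order is $\eps^{-n/(n+2)}$, where $n$ is the dimension of the state. In dimension one, the error after $L$ passes is thus $O(L^{-3})$ instead of $O(L^{-1})$.

The first method reaches this order when $\chi$ is convex on signed measures and smooth for the norm associated with the Wasserstein distance $d_1$ (Theorem \ref{theoA}). We split a distribution into its projection on a grid with $M$ nodes and a residual of size $\delta\approx M^{-1/n}$. A cutting-plane method would treat the first part in about $M$ passes, and the Frank--Wolfe method would treat the second in about $\delta^2/\eps$ passes. Nesting the two methods multiplies these numbers. Our method only pays their sum. It puts a random price on the grid part and averages the resulting terminal conditions.

The second method applies when $\chi$ is convex on $\cK$ and smooth for a Hilbertian seminorm defined by a Lipschitz mapping. It keeps the passes and the stopping criterion of \cite{Pfe17}, and only replaces the line search. Up to a universal factor and an additive logarithmic term, its number of passes is at most the metric entropy of $\cK$ at scale $\sqrt{\eps}/4$ (Theorem \ref{theoB} and Proposition \ref{propI}). The method needs no knowledge of this entropy. It gives again $O(\eps^{-n/(n+2)})$ passes. It gives $O(\eps^{-n/(2n+2)})$ passes if the control is a bounded drift acting through the noise and the initial condition has a fourth moment.

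Finally, we prove lower bounds for methods which return a mixture of the computed distributions. They are obtained with a noiseless state equation. They show that the order $\eps^{-n/(n+2)}$ is exact for both classes of costs (Theorem \ref{theoLower}), and that the estimate for the second method is optimal up to a logarithmic factor for each admissible seminorm (Proposition \ref{propLower}).

The closest earlier result is the entropy estimate of Li and Siegel \cite{LS23} for the orthogonal greedy algorithm, from which we borrow a volume argument. It concerns unconstrained approximation with coefficients of arbitrary sign, whereas our iterates must be convex combinations. Exponents of the same kind occur in the existence results of \cite{Mak96} for sparse approximations, and entropy is used for lower bounds in \cite{Vij22}. Our proofs use Gr\"unbaum's inequality \cite{Gru60}, as the center of gravity method does, and the derivation of variance bounds from the Pr\'ekopa--Leindler inequality \cite{Mau91,BL00}. The second method uses a Gaussian analogue of the universal barrier of \cite{NN94}. The idea of centering the iterates is common in column generation, see \cite{GGM13}.

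\paragraph{Structure of the article}

The problem is stated below. Section \ref{section2} contains technical results. The two methods are described and analyzed in section \ref{section3}. Examples of cost functions are given in section \ref{section4}, and the lower bounds are proved in section \ref{section5}.

\subsection{Formulation of the problem and assumptions}

\paragraph{General notations}

We denote by $\cM$ (resp.\ $\cM_0$) the set of finite signed measures on $\R^n$ with a finite first moment and total mass $1$ (resp.\ $0$). For a Lipschitz function $\phi$, possibly with values in a Hilbert space, we write $\phi(m)=\int\phi\dd m$. The Kantorovich--Rubinstein norm of $v\in\cM_0$ is
\[
\|v\|=\sup\big\{\phi(v)\,|\,\phi:\R^n\to\R\text{ is $1$-Lipschitz}\big\}.
\]
For probability measures, $\|m-m'\|=d_1(m,m')$. The letter $C$ stands for universal constants, and $C_n$, $c_n$ for positive constants depending only on $n$.

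\paragraph{Controlled SDEs}

Let $U$ be a compact subset of a Euclidean space, $W$ a Brownian motion and $Y_0$ an independent square integrable random variable in $\R^n$. For a $U$-valued process $u$ adapted to $(Y_0,W)$, we consider
\[
\dd X_t=b(X_t,u_t)\dd t+\sigma(X_t,u_t)\dd W_t,\qquad X_0=Y_0,
\]
where $b$ and $\sigma$ are Lipschitz. Let $\cK$ be the closure for $d_1$ of the set of all distributions of $X_T$. By standard moment estimates, there exists $R\geq1$ such that
\begin{equation}\label{eqMoment}
\int_{\R^n}(1+|x|^2)\dd m(x)\leq R,\qquad\forall m\in\cK.
\end{equation}
Moreover, $\cK$ is convex and compact for $d_1$ \cite[Lemmas 2.1 and 2.2]{Pfe17}. Except in Proposition \ref{propI}(iii), our upper bounds only use these three properties.

\paragraph{Formulation of the problem}

We study the problem
\begin{equation*}\tag{$P$}
\chi^*=\min_{m\in\cK}\chi(m).
\end{equation*}
For a continuous $\chi$, the value $\chi^*$ is the infimum of the cost over all control processes. A \emph{pass} takes a Lipschitz terminal condition $\phi$ and returns a minimizer of $m\mapsto\phi(m)$ over $\cK$. If there are several minimizers, it may return any of them.

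The first method requires the first assumption below, and the second method the second. In both, $K>0$ is given, and $D\chi(m)$ is a Lipschitz function on $\R^n$ vanishing at $0$.

\begin{hyp}\label{hypA}
The mappings $\chi$ and $D\chi$ are defined on $\cM$, and for all $m,m'\in\cM$,
\[
0\leq\chi(m')-\chi(m)-D\chi(m)(m'-m)\leq\tfrac K2\|m'-m\|^2.
\]
\end{hyp}

\begin{hyp}\label{hypB}
A Hilbert space $\cH$ and a $\sqrt K$-Lipschitz mapping $\Phi:\R^n\to\cH$ are given, and for all $m,m'\in\cK$,
\[
0\leq\chi(m')-\chi(m)-D\chi(m)(m'-m)\leq\tfrac12|\Phi(m'-m)|^2.
\]
\end{hyp}

Note that $|\Phi(v)|\leq\sqrt K\|v\|$ for $v\in\cM_0$. Under either assumption, $\chi$ is convex and continuous on $\cK$. Both ask for more than smoothness for $d_1$ on $\cK$ alone, which is the kind of assumption made in \cite{Pfe17}. Both hold for the usual smooth convex costs, see section \ref{section4}.

\section{Analysis of the problem}\label{section2}

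\subsection{Approximation of the reachable set}

\begin{lemma}\label{lemmaGrid}
Let $N\geq2$ be an integer. Set $\delta=8nR/N$ and $H=(2n+2)(2N)^n$. There exist $M\leq(2N)^n$ and a linear mapping $B:\R^M\to\cM_0$ with the following properties.
\begin{enumerate}
\item[(i)] For all $v\in\cK-\cK$, there exists $p(v)\in\R^M$ such that $\|v-Bp(v)\|\leq\delta$ and $|p(v)|^2\leq2$.
\item[(ii)] There exists a basis $w_1,\dots,w_M$ of $\R^M$, with determinant $\pm1$, such that
\[
\frac12\sum_{i=1}^M\Big(1+\log\big(\delta^{-2}\|Bw_i\|^2+|w_i|^2\big)\Big)\leq H.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For integers $|k|<N$, let $\xi_k=k/(N-|k|)$. The nodes of our grid are the points $(\xi_{k_1},\dots,\xi_{k_n})$. Let $P(x)$ be the node obtained by rounding each coordinate of $x$ towards $0$. For $0\leq k\leq N-2$,
\begin{equation}\label{eqSpacing}
\xi_{k+1}-\xi_k=\frac N{(N-k)(N-k-1)}\leq\frac{2(1+\xi_k)^2}N,
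\end{equation}
and for $s\geq\xi_{N-1}=N-1$, we have $s-\xi_{N-1}\leq(1+s)^2/N$. Therefore,
\begin{equation}\label{eqRounding}
|x-P(x)|\leq4n(1+|x|^2)/N,\qquad\forall x\in\R^n.
\end{equation}
We index the coordinates of $\R^M$ by the nonzero nodes and set $By=\sum_xy_x(\delta_x-\delta_0)$, where $\delta_x$ is the Dirac measure at $x$. Let $p(v)_x=v(P^{-1}(x))$. Then $Bp(v)$ is the image of $v$ by $P$, and $p(v)$ is the difference of two non-negative vectors with sum at most $1$. Point (i) follows from \eqref{eqMoment} and \eqref{eqRounding}.

For a node $x\neq0$, let $x'$ be obtained by moving its first nonzero coordinate one step towards $0$. Set $w_x=e_x-e_{x'}$, where $(e_x)$ is the canonical basis and $e_0=0$. If the nodes are ordered by $\sum_i|k_i|$, the matrix of $(w_x)$ is triangular with unit diagonal. Let $\omega(x)=\prod_iN/(N-|k_i|)$. The equality in \eqref{eqSpacing} gives $\|Bw_x\|=|x-x'|\leq\omega(x)^2/N$, hence
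\[
\delta^{-2}\|Bw_x\|^2+|w_x|^2\leq3\omega(x)^4.
\]
Since $\sum_{|k|<N}\log\frac N{N-|k|}=2\log\frac{N^N}{N!}\leq2N$, we have $\sum_x\log\omega(x)\leq n(2N)^n$. Point (ii) follows.
\end{proof}

\subsection{Elements on log-concave measures}

We use four classical results.
\begin{itemize}
\item \emph{Pr\'ekopa's theorem} \cite{Pre73}: the marginals of a log-concave function are log-concave.
\item \emph{The Pr\'ekopa--Leindler inequality} \cite{Pre73}: if $f_1,f_2,f_3\geq0$ are measurable and $f_1(x)f_2(y)\leq f_3(\frac{x+y}2)^2$ for all $x,y\in\R^M$, then $\int f_1\int f_2\leq(\int f_3)^2$.
\item \emph{\v{S}id\'ak's inequality} \cite{Sid67}: a centered Gaussian vector $(g_i)$ satisfies $\mathbb P[\max_i|g_i|\leq r]\geq\prod_i\mathbb P[|g_i|\leq r]$.
\item \emph{The Gaussian entropy bound}: if a random vector $\lambda\in\R^M$ has density $f$ and $(w_i)$ is a basis with determinant $\pm1$, then
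\begin{equation}\label{eqEntropy}
-\int f\log f\leq\frac12\sum_{i=1}^M\log\big(2\pi e\Var(\lambda\cdot w_i)\big).
\end{equation}
\end{itemize}
The next lemma is a known form of Gr\"unbaum's inequality. We recall its short proof.

\begin{lemma}\label{lemmaGrunbaum}
Let $\Q$ be a probability measure with a log-concave density, and let $f$ be concave and integrable. Then $\Q[f\geq\E_\Q f]\geq1/e$.
\end{lemma}

\begin{proof}
The function $h(s)=\Q[f\geq s]$ is log-concave by Pr\'ekopa's theorem. Since $\Q[h(f)\leq r]\leq r$ for $r\in[0,1]$, Jensen's inequality gives
$\log h(\E_\Q f)\geq\E_\Q\log h(f)\geq\int_0^1\log r\dd r=-1$.
\end{proof}

\begin{lemma}\label{lemmaSmallBall}
Let $g$ be a standard Gaussian vector in a Euclidean space. Let $v_1,\dots,v_L$ be vectors of this space and $S=\sum_iv_i\otimes v_i$. For all $t>0$,
\[
\mathbb P\Big[\max_i|\langle g,v_i\rangle|\leq\sqrt t\Big]\geq\det(\mathrm{Id}+S/t)^{-2}.
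\]
\end{lemma}

\begin{proof}
Set $\Delta=\det(\mathrm{Id}+S/t)$. Let $g'$ be centered Gaussian with covariance $(\mathrm{Id}+S/t)^{-1}$. Its density is at most $\Delta^{1/2}$ times that of $g$. The variance of $\langle g',v_i\rangle/\sqrt t$ is $\tau_i=\langle v_i,(t\,\mathrm{Id}+S)^{-1}v_i\rangle\leq1$. Moreover, $\sum_i\tau_i\leq\log\Delta$, because $\frac s{1+s}\leq\log(1+s)$. We have
\[
\mathbb P\big[|\langle g',v_i\rangle|\leq\sqrt t\big]\geq1-e^{-1/(2\tau_i)}\geq1-\tfrac34\tau_i\geq e^{-3\tau_i/2}.
\]
By \v{S}id\'ak's inequality, the event of the lemma has probability at least $\Delta^{-3/2}$ for $g'$, and thus at least $\Delta^{-2}$ for $g$.
\end{proof}

\section{Numerical methods}\label{section3}

Both methods store a finite set $A\subset\cK$, which contains the results of the previous passes. Their iterates lie in $\conv(A)$.

\subsection{First method: averaged terminal conditions}

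In this subsection, Assumption \ref{hypA} holds. We fix $N\geq2$ and $\beta>0$, take $\delta$, $H$, $M$ and $B$ from Lemma \ref{lemmaGrid}, and set $\rho=K\delta^2$. We relax the problem by allowing a transfer $y\in\R^M$ of mass on the grid, with a price $\lambda\in\R^M$:
\begin{equation}\label{eqRelaxed}
F(m,y)=\chi(m+By)+\frac\rho2|y|^2,\qquad
q_A(\lambda)=\min_{m\in\conv(A),\ y\in\R^M}F(m,y)-\lambda\cdot y.
\end{equation}
This is a finite-dimensional convex problem, coercive in $y$, and it requires no pass. We denote by $z_\lambda=(m_\lambda,y_\lambda)$ a solution and set
\[
\phi_\lambda=D\chi(m_\lambda+By_\lambda),\qquad
\chi_A=\min_{\conv(A)}\chi,\qquad
Z_A=\Big(\frac\beta{2\pi\rho}\Big)^{M/2}\int_{\R^M}e^{\beta q_A(\lambda)}\dd\lambda.
\]
Let $\Q_A$ be the probability measure with density proportional to $e^{\beta q_A}$, and $\E_A$ its expectation. It is log-concave, since $q_A$ is concave.

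\begin{lemma}\label{lemmaGibbs}
The function $q_A$ is strongly concave, and $\lambda\mapsto\phi_\lambda$ is Lipschitz continuous for the Lipschitz seminorm. In particular, $\Q_A$ and the Lipschitz function $\E_A\phi_\lambda$ are well defined. For all $v\in\cM_0$ and $w\in\R^M$,
\begin{equation}\label{eqVariance}
\Var_{\Q_A}\big(\phi_\lambda(v)+\lambda\cdot w\big)\leq\frac{K\|v+Bw\|^2+\rho|w|^2}\beta.
\end{equation}
Moreover, $q_A\leq\chi_A$ and
\begin{equation}\label{eqPartition}
\beta\chi_A\leq\log Z_A\leq\beta\,\E_Aq_A+H.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1:} a midpoint inequality. The optimality of $y_\lambda$ gives
\begin{equation}\label{eqDF}
DF(z_\lambda)(v,w)=\phi_\lambda(v)+\lambda\cdot w,\qquad\forall(v,w)\in\cM_0\times\R^M.
\end{equation}
Fix $d=(v,w)$, denote the above quantity by $Y(\lambda)$, and set $\kappa=K\|v+Bw\|^2+\rho|w|^2$. Let $z=(m,y)\in\conv(A)\times\R^M$. The optimality of $m_\lambda$ gives $\phi_\lambda(m-m_\lambda)\geq0$. By convexity of $F$, for all $t\in\R$,
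\[
F(z+td)\geq F(z_\lambda)+DF(z_\lambda)(z+td-z_\lambda)\geq q_A(\lambda)+\lambda\cdot y+tY(\lambda).
\]
We add the same inequality for $(\lambda',-t)$ and choose $z=z_{(\lambda+\lambda')/2}$. Since $F(z+td)+F(z-td)\leq2F(z)+\kappa t^2$, we obtain
\begin{equation}\label{eqMidpoint}
q_A(\lambda)+tY(\lambda)+q_A(\lambda')-tY(\lambda')\leq2q_A\Big(\frac{\lambda+\lambda'}2\Big)+\kappa t^2.
\end{equation}

Taking $v=0$, $w=\lambda-\lambda'$ and a small fixed $t>0$ shows that $q_A$ is strongly concave. Next, $-q_A$ is the conjugate of a $\rho$-strongly convex function, so $q_A+|\cdot|^2/(2\rho)$ is convex. With $w=0$, inequality \eqref{eqMidpoint} then yields
\[
t(\phi_\lambda-\phi_{\lambda'})(v)\leq|\lambda-\lambda'|^2/(4\rho)+K\|v\|^2t^2,\qquad\forall t\in\R,
\]
that is, $|(\phi_\lambda-\phi_{\lambda'})(v)|\leq\sqrt{K/\rho}\,|\lambda-\lambda'|\,\|v\|$. In particular, $\phi_\lambda$ does not depend on the choice of $z_\lambda$.

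\emph{Step 2:} proof of \eqref{eqVariance}. By \eqref{eqMidpoint} and the Pr\'ekopa--Leindler inequality,
\[
\E_A\big[e^{\beta tY}\big]\,\E_A\big[e^{-\beta tY}\big]\leq e^{\beta\kappa t^2}.
\]
The function $Y$ has linear growth and $\Q_A$ has Gaussian tails. We can therefore expand at order two in $t$, which gives $\beta^2\Var(Y)\leq\beta\kappa$.

\emph{Step 3:} proof of \eqref{eqPartition}. The choice $y=0$ gives $q_A\leq\chi_A$. Let $\bar m$ minimize $\chi$ on $\conv(A)$, and define $\bar\lambda$ by $\bar\lambda\cdot y=D\chi(\bar m)(By)$. For $m\in\conv(A)$, convexity gives $\chi(m+By)\geq\chi_A+\bar\lambda\cdot y$. Hence
\[
q_A(\lambda)\geq\chi_A-|\lambda-\bar\lambda|^2/(2\rho),
\]
and the first inequality follows by integration. If $f$ is the density of $\Q_A$, then $\log\int e^{\beta q_A}=\beta\E_Aq_A-\int f\log f$. By \eqref{eqEntropy}, and by \eqref{eqVariance} with $v=0$,
\[
\log Z_A\leq\beta\E_Aq_A+\frac12\sum_{i=1}^M\log\Big(e\,\frac{K\|Bw_i\|^2+\rho|w_i|^2}\rho\Big).
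\]
We conclude with Lemma \ref{lemmaGrid}(ii).
\end{proof}

\paragraph{Algorithm A} Make a pass with terminal condition $D\chi(\delta_0)$. Denote its result by $m^0$ and set $A=\{m^0\}$. Then, for $j=1,2,\dots$:
\begin{enumerate}
\item Set $\Gamma=2^{-j}KR^2$, $N=\lceil2^{1+j/(n+2)}\rceil$ and $\beta=2000H/\Gamma$.
\item Repeat $8004H$ times: compute $\bar\phi=\E_A\phi_\lambda$, find $\tilde m\in\cK$ such that
\begin{equation}\label{eqInexact}
\bar\phi(\tilde m)\leq\min_{m\in\cK}\bar\phi(m)+\Gamma/4,
\end{equation}
and add $\tilde m$ to $A$.
\item Let $m^j$ be a minimizer of $\chi$ on $\conv(A)$.
\end{enumerate}
Each repetition costs one pass, which may be inexact. We have not tried to optimize the numerical constants.

\begin{theorem}\label{theoA}
Let Assumption \ref{hypA} hold. Then $\chi(m^j)-\chi^*\leq2^{-j}KR^2$ for all $j\geq0$. Consequently, for all $0<\eps\leq KR^2$, Algorithm A provides $m\in\cK$ with $\chi(m)\leq\chi^*+\eps$ after at most
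\[
C_n\Big(\frac{KR^2}\eps\Big)^{\frac n{n+2}}
\]
passes.
\end{theorem}

\begin{proof}
Let $m^*$ solve $(P)$. We have $\|m^0-\delta_0\|\leq R$. By Assumption \ref{hypA} and the definition of $m^0$,
\[
\chi(m^0)\leq\chi(\delta_0)+D\chi(\delta_0)(m^*-\delta_0)+KR^2\leq\chi^*+KR^2.
\]
We proceed by induction. Let $j\geq1$ and assume that $\chi_A\leq\chi^*+2\Gamma$ at the beginning of stage $j$. Since $N^{n+2}\geq2^{n+2+j}$ and $(n+1)4^n\geq8n^2$, we have
\begin{equation}\label{eqBalance}
\rho=64n^2KR^2/N^2\leq H\Gamma.
\end{equation}
In the first two steps, we consider a repetition at which $\chi_A>\chi^*+\Gamma$.

\emph{Step 1:} $\tilde m$ gives a descent direction for a fixed proportion of prices. Let $v=m^*-\tilde m$. By convexity and \eqref{eqDF},
\[
\chi^*=F(m^*,0)\geq q_A(\lambda)+\phi_\lambda(m^*-m_\lambda).
\]
Setting $Y(\lambda)=\phi_\lambda(v)-\lambda\cdot p(v)$, we deduce that
\begin{equation}\label{eqGap}
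\phi_\lambda(m_\lambda-\tilde m)\geq q_A(\lambda)-\chi^*+\lambda\cdot p(v)+Y(\lambda).
\end{equation}
We estimate the three random terms under $\Q_A$.
\begin{itemize}
\item By Lemma \ref{lemmaGrunbaum}, $\lambda\cdot p(v)\geq\E_A[\lambda\cdot p(v)]$ with probability at least $1/e$.
\item By \eqref{eqVariance} and Lemma \ref{lemmaGrid}(i), $\Var(Y)\leq3\rho/\beta$. By Chebyshev's inequality and \eqref{eqBalance}, $Y<\E_AY-\Gamma/8$ with probability at most $192/2000$.
\item By \eqref{eqPartition}, the non-negative variable $\chi_A-q_A$ has mean at most $H/\beta$. Thus $q_A<\chi_A-\Gamma/8$ with probability at most $8/2000$.
\end{itemize}
By \eqref{eqInexact}, $\E_A[\lambda\cdot p(v)+Y]=\bar\phi(v)\geq-\Gamma/4$. Inequality \eqref{eqGap} therefore gives
\begin{equation}\label{eqGoodSet}
\Q_A\big[\phi_\lambda(m_\lambda-\tilde m)\geq\Gamma/2\big]\geq\frac1e-\frac1{10}\geq\frac14.
\end{equation}

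\emph{Step 2:} decay of $Z_A$. Let $A'=A\cup\{\tilde m\}$, so that $q_{A'}\leq q_A$. Let $\lambda$ belong to the event in \eqref{eqGoodSet}, and set $v'=\tilde m-m_\lambda$ and $\theta=1/(6H)$. The point $z_\lambda+\theta(v',-p(v'))$ is feasible for $A'$. By \eqref{eqDF}, Assumption \ref{hypA}, Lemma \ref{lemmaGrid}(i) and \eqref{eqBalance},
\[
q_{A'}(\lambda)\leq q_A(\lambda)+\theta\phi_\lambda(v')+\frac32\rho\theta^2\leq q_A(\lambda)-\frac\Gamma{24H}\leq q_A(\lambda)-\frac{80}\beta.
\]
Hence $Z_{A'}/Z_A\leq\frac34+\frac14e^{-80}\leq e^{-1/4}$.

\emph{Step 3:} conclusion. Assume that $\chi_A>\chi^*+\Gamma$ at the end of the stage. Since $\chi_A$ is non-increasing, Step 2 applies to every repetition. Using \eqref{eqPartition} at the beginning and at the end of the stage, we get
\[
\beta(\chi^*+\Gamma)<\beta(\chi^*+2\Gamma)+H-2001H.
\]
This contradicts $\beta\Gamma=2000H$, and the induction is complete. Stage $j$ uses at most $C_n2^{jn/(n+2)}$ passes. It remains to sum this bound up to $j=\lceil\log_2(KR^2/\eps)\rceil$.
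\end{proof}

\begin{remark}
The mean $\bar\phi$ need not be computed exactly. By \eqref{eqMoment}, a pass with any Lipschitz function $\hat\phi$ such that $|\hat\phi(x)-\bar\phi(x)|\leq\Gamma(1+|x|^2)/(8R)$ satisfies \eqref{eqInexact}.
\end{remark}

\subsection{Second method: a Gaussian barrier}

In this subsection and the next one, Assumption \ref{hypB} holds. We denote by $g$ a standard Gaussian vector in a finite-dimensional subspace of $\cH$ containing the finitely many vectors $\Phi(a)$ under consideration. The choice of this subspace does not matter. For a finite set $A\subset\cK$, for $\beta>0$, $m\in\conv(A)$ and a Lipschitz function $\phi$, we set
\begin{gather*}
G_\phi(g)=\max_{a\in A}\big\{\beta\phi(m-a)+\sqrt\beta\,\langle g,\Phi(m-a)\rangle\big\}\geq0,\\
Z_{A,\beta}(m,\phi)=\E\big[e^{-G_\phi(g)}\big],\qquad
\Theta_{A,\beta}(m)=\sup_\phi\,\log Z_{A,\beta}(m,\phi)\leq0.
\end{gather*}
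The function $\Theta_{A,\beta}$ is convex, since $G_\phi(g)$ is affine in $m$. For $\phi=D\chi(m)$, let $\Q$ be the probability measure with density proportional to $e^{-G_\phi}$ with respect to the law of $g$. It is log-concave. We set $\nu_{A,\beta}(m)=\E_\Q G_\phi$.

\paragraph{Algorithm B} Choose $m^0\in\cK$ and set $A_0=\{m^0\}$. Then, for $\ell=0,1,\dots$:
\begin{enumerate}
\item Make a pass with terminal condition $D\chi(m^\ell)$. Denote its result by $\tilde m^{\ell+1}$ and set $A_{\ell+1}=A_\ell\cup\{\tilde m^{\ell+1}\}$.
\item Set $\eps_\ell=D\chi(m^\ell)(m^\ell-\tilde m^{\ell+1})$, and stop if $\eps_\ell=0$. If $\ell=0$, set $\beta_0=1/\eps_0$.
\item Set $\nu_\ell=\nu_{A_\ell,\beta_\ell}(m^\ell)$. If $\beta_\ell\eps_\ell\geq1+\nu_\ell$, set $\beta_{\ell+1}=\beta_\ell$. Otherwise, set $\beta_{\ell+1}=2\beta_\ell$.
\item Let $m^{\ell+1}$ be a minimizer of $\beta_{\ell+1}\chi+\Theta_{A_{\ell+1},\beta_{\ell+1}}$ on $\conv(A_{\ell+1})$.
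\end{enumerate}
The number $\eps_\ell$ is the stopping criterion of \cite{Pfe17}. By convexity, $\chi(m^\ell)-\chi^*\leq\eps_\ell$. In the next two lemmas, we omit the indices $A$ and $\beta$ when they are fixed.

\begin{lemma}\label{lemmaCenter}
Let $f(m)=\beta\chi(m)+\log Z(m,D\chi(m))$. The functions $f$ and $\beta\chi+\Theta$ attain the same minimum on $\conv(A)$. Every minimizer $m$ of $\beta\chi+\Theta$ satisfies
\begin{equation}\label{eqCentered}
\Theta(m)=\log Z(m,D\chi(m)).
\end{equation}
\end{lemma}

\begin{proof}
For $s\in\R^A$, let
\[
\Psi(s)=\log\E\exp\min_{a\in A}\big\{\beta s_a+\sqrt\beta\,\langle g,\Phi(a)\rangle\big\}.
\]
This function is concave by Pr\'ekopa's theorem. It is non-decreasing, and adding $r$ to all coordinates of $s$ adds $\beta r$ to it. Its supergradients are thus $\beta$ times probability vectors. For a Lipschitz function $\psi$, we write $\Psi(\psi)$ for the value at $(\psi(a))_{a\in A}$.

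Let $\chi_0(m)=\chi(m)-\frac12|\Phi(m)|^2$. A translation of $g$ by $\sqrt\beta\,\Phi(m)$ gives
\[
\beta\chi(m)+\log Z(m,\phi)=\Psi(\psi),\quad\text{where }
\psi(a)=\chi_0(m)+\phi(a-m)-\langle\Phi(m),\Phi(a-m)\rangle.
\]
It follows that
\begin{equation}\label{eqSup}
\beta\chi(m)+\Theta(m)=\sup\big\{\Psi(\psi)\,|\,\psi\text{ is Lipschitz and }\psi(m)=\chi_0(m)\big\}.
\end{equation}
Let $\psi_m$ correspond to $\phi=D\chi(m)$, so that $f(m)=\Psi(\psi_m)$. The upper bound in Assumption \ref{hypB} says that $\chi_0(m')\leq\psi_m(m')$ for all $m'\in\cK$. A supergradient of $\Psi$ at $\psi_m$ defines a point $m^+\in\conv(A)$ such that
\[
\Psi(\psi)\leq\Psi(\psi_m)+\beta(\psi-\psi_m)(m^+),\qquad\forall\psi.
\]
The last term is non-positive if $\psi(m^+)=\chi_0(m^+)$. By \eqref{eqSup},
\begin{equation}\label{eqSandwich}
(\beta\chi+\Theta)(m^+)\leq f(m)\leq(\beta\chi+\Theta)(m).
\end{equation}
Finally, $f$ is continuous on $\conv(A)$. Indeed, by Assumption \ref{hypB}, $D\chi(m)(a-m)$ is the uniform limit of $(\chi(m+\theta(a-m))-\chi(m))/\theta$ as $\theta\downarrow0$. Thus $f$ has a minimizer, and all assertions follow from \eqref{eqSandwich}.
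\end{proof}

\begin{lemma}\label{lemmaSteps}
Let $m\in\conv(A)$ satisfy \eqref{eqCentered}. Set $\phi=D\chi(m)$ and $\nu=\nu_{A,\beta}(m)$. Let $\tilde m\in\cK$ and $A'=A\cup\{\tilde m\}$.
\begin{enumerate}
\item[(i)] If $\beta\phi(m-\tilde m)\geq1+\nu$, then $\log Z_{A',\beta}(m,\phi)\leq\Theta(m)-\frac14$.
\item[(ii)] In all cases, $\log Z_{A',2\beta}(m,\phi)\leq\Theta(m)$.
\item[(iii)] Assume that $A\subset\{a_0,\dots,a_L\}\subset\cK$. Let $v_i=\Phi(a_i-a_0)$, and let $(s_k)$ be the eigenvalues of $\sum_iv_i\otimes v_i$. For all $t>0$,
\[
-\Theta(m)\leq2\sum_k\log\Big(1+\frac{s_k}t\Big)+2\sqrt{\beta t},\qquad
\nu\leq4\sum_k\min\Big(1,\frac{s_k}t\Big)+4\sqrt{\beta t}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Adding $\beta^{-1/2}\langle h,\Phi\rangle$ to $\phi$ changes $G_\phi(g)$ into $G_\phi(g+h)$. By \eqref{eqCentered}, the function
\[
h\mapsto\E\big[e^{-G_\phi(g+h)}\big]=Z(m,\phi)\,\E_\Q\big[e^{\langle h,g\rangle-|h|^2/2}\big]
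\]
is maximal at $0$. Hence $\E_\Q g=0$. The concave function
\[
r(g)=\beta\phi(m-\tilde m)+\sqrt\beta\,\langle g,\Phi(m-\tilde m)\rangle-G_\phi(g)
\]
has therefore a mean at least $1$ under $\Q$. By Lemma \ref{lemmaGrunbaum},
\[
Z_{A',\beta}(m,\phi)/Z(m,\phi)=\E_\Q\big[e^{-\max(r,0)}\big]\leq1-e^{-1}(1-e^{-1})\leq e^{-1/4}.
\]

(ii) Let $g'$ be an independent copy of $g$. Since $\sqrt2g$ and $g+g'$ have the same law,
\[
Z_{A',2\beta}(m,\phi)\leq Z_{A,2\beta}(m,\phi)=\E\big[Z\big(m,2\phi+\beta^{-1/2}\langle g',\Phi\rangle\big)\big]\leq e^{\Theta(m)}.
\]

(iii) If $\max_i|\langle g,v_i\rangle|\leq\sqrt t$, then $G_0(g)\leq2\sqrt{\beta t}$. The first estimate follows from $\Theta(m)\geq\log Z(m,0)$ and Lemma \ref{lemmaSmallBall}.

Let $E$ be spanned by the eigenvectors with $s_k>t$, and let $k_0=\dim E$. Let $\zeta$ be a standard Gaussian vector in $E^\perp$, independent of $g$. The same argument, applied to the projections of the $v_i$ on $E^\perp$, gives
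\[
-\log\E\big[e^{-G_0(\zeta)}\big]\leq2\sum_{s_k\leq t}s_k/t+2\sqrt{\beta t}.
\]
The density of $\hat g=\frac12g+\frac{\sqrt3}2\zeta$ is at most $2^{k_0}$ times that of $g$. Moreover, $G_{\phi/2}(\hat g)\leq\frac12G_\phi(g)+G_0(\zeta)$. By \eqref{eqCentered},
\[
Z(m,\phi)\geq Z(m,\phi/2)\geq2^{-k_0}\,\E\big[e^{-G_\phi(g)/2}\big]\,\E\big[e^{-G_0(\zeta)}\big].
\]
By Jensen's inequality, $\E[e^{-G_\phi/2}]=Z(m,\phi)\,\E_\Q[e^{G_\phi/2}]\geq Z(m,\phi)e^{\nu/2}$. Thus $\nu/2\leq k_0\log2-\log\E[e^{-G_0(\zeta)}]$, which gives the second estimate.
\end{proof}

The number of passes is controlled by the \emph{effective dimension}
\begin{equation}\label{eqDefI}
\cI(\eps)=\sup_{L\geq1,\ a_0,\dots,a_L\in\cK}\ \log\det\Big(\mathrm{Id}+\frac1{L\eps}\sum_{i=1}^L\Phi(a_i-a_0)\otimes\Phi(a_i-a_0)\Big).
\end{equation}
It is a normalized version of the information gain of \cite{SKKS10}. By concavity of the logarithm,
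\begin{equation}\label{eqScaling}
\cI(\eps)\leq(\operatorname{diam}\Phi(\cK))^2/\eps\qquad\text{and}\qquad\cI(\eps/r)\leq r\,\cI(\eps),\quad\forall r\geq1.
\end{equation}

\begin{theorem}\label{theoB}
Let Assumption \ref{hypB} hold. For all $0<\eps<\eps_0$, Algorithm B reaches $\chi(m^\ell)-\chi^*\leq\eps_\ell\leq\eps$ at an iteration
\[
\ell\leq C\big(1+\log(\eps_0/\eps)+\cI(\eps)\big),
\]
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
Assume that $\eps_\ell>\eps$ for all $\ell<L$, where $L\geq1$. We have to bound $L$.

\emph{Step 1:} a potential function. Let
\[
\Lambda_\ell=\beta_\ell\big(\chi(m^\ell)-\chi^*\big)+\Theta_{A_\ell,\beta_\ell}(m^\ell).
\]
We have $\Lambda_0\leq1$. By Lemma \ref{lemmaCenter}, each $m^\ell$ satisfies \eqref{eqCentered}, and
\[
\Lambda_{\ell+1}\leq\beta_{\ell+1}\big(\chi(m^\ell)-\chi^*\big)+\log Z_{A_{\ell+1},\beta_{\ell+1}}\big(m^\ell,D\chi(m^\ell)\big).
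\]
We apply Lemma \ref{lemmaSteps}. If $\beta_{\ell+1}=\beta_\ell$, then $\Lambda_{\ell+1}\leq\Lambda_\ell-\frac14$. If $\beta_{\ell+1}=2\beta_\ell$, then $\Lambda_{\ell+1}\leq\Lambda_\ell+\beta_\ell\eps_\ell\leq\Lambda_\ell+1+\nu_\ell$. Let $\mathcal J$ be the set of iterations $\ell<L$ of the second kind, and $J$ its cardinality. Summing, we get
\begin{equation}\label{eqSum}
\frac{L-J}4\leq1-\Lambda_L+J+\sum_{\ell\in\mathcal J}\nu_\ell.
\end{equation}

\emph{Step 2:} estimate of the right-hand side. We use Lemma \ref{lemmaSteps}(iii) with $a_0=m^0$ and $a_i=\tilde m^i$. Fix $t>0$, and set $\beta=\beta_L$ and $I=\sum_k\log(1+s_k/t)$. Then $-\Lambda_L\leq2I+2\sqrt{\beta t}$. For $\ell\in\mathcal J$, the numbers $\beta_\ell$ take the values $2^{-j}\beta$, $j=1,\dots,J$, once each. We bound the corresponding $\nu_\ell$ with $2^{j/2}t$ in place of $t$. A comparison with an integral gives $\sum_{j\geq1}\min(1,2^{-j/2}x)\leq6\log(1+x)$ for $x\geq0$, and $\sum_{j\geq1}2^{-j/4}\leq6$. Therefore,
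\begin{equation}\label{eqSumNu}
\sum_{\ell\in\mathcal J}\nu_\ell\leq24\big(I+\sqrt{\beta t}\big).
\end{equation}
By \eqref{eqSum}, $L\leq C(1+J+I+\sqrt{\beta t})$.

\emph{Step 3:} conclusion. If $J=0$, then $\beta\eps\leq1$. Otherwise, the last $\ell\in\mathcal J$ satisfies $\beta\eps/2<1+\nu_\ell$. In both cases, \eqref{eqSumNu} gives $\beta\eps\leq C(1+I+\sqrt{\beta t})$. Writing $\sqrt{\beta t}=\sqrt{\beta\eps}\sqrt{t/\eps}$ and using Young's inequality, we obtain
\[
\beta\eps+\sqrt{\beta t}\leq C(1+I+t/\eps).
\]
Since $J=\log_2(\beta\eps)+\log_2(\eps_0/\eps)$, there is a universal constant $C_1\geq1$ such that
\[
L\leq C_1\big(1+\log(\eps_0/\eps)+I+t/\eps\big).
\]
We now choose $t=L\eps/(2C_1)$. The last term is absorbed by the left-hand side, and $I\leq\cI(\eps/(2C_1))\leq2C_1\cI(\eps)$ by \eqref{eqScaling}.
\end{proof}

\subsection{Estimates of the effective dimension}

Let $\cN(r)$ be the least number of closed balls of radius $r$ in $\cH$ needed to cover $\Phi(\cK)$.

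\begin{proposition}\label{propI}
Let $\Phi$ be $\sqrt K$-Lipschitz. The following estimates hold for all $\eps>0$.
\begin{enumerate}
\item[(i)] $\cI(\eps)\leq1+2\log\cN(\sqrt\eps/4)$.
\item[(ii)] $\cI(\eps)\leq C_n(KR^2/\eps)^{n/(n+2)}$.
\item[(iii)] Assume that $\E|Y_0|^4<\infty$, that $\sigma$ does not depend on $u$, and that $b(x,u)=b_0(x)+\sigma(x)b_1(x,u)$, with $b_0$ Lipschitz and $b_1$ bounded and measurable. Then $\cI(\eps)\leq C'\eps^{-n/(2n+2)}$, where $C'$ depends on the data but not on $\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $a_0,\dots,a_L\in\cK$ and set $v_i=\Phi(a_i-a_0)$.

(i) We compare volumes, as in \cite[Lemma 2.1]{LS23}. Let $r=\sqrt\eps/4$, and let $\omega_k$ be the volume of the unit ball of $\R^k$. The Gram determinant of $k$ of the vectors $v_i$ is $(k!)^2$ times the squared volume of a $k$-simplex contained in $\Phi(\cK)$. It is thus at most $(k!\,\cN(r)\omega_kr^k)^2$. The relation $\omega_k=2\pi\omega_{k-2}/k$ gives $k!\,\omega_k^2\leq(2\pi)^k$. Expanding in principal minors of the Gram matrix, we bound the determinant in \eqref{eqDefI} by
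\[
\sum_{k=0}^L\binom Lk\frac{(k!\,\cN(r)\omega_kr^k)^2}{(L\eps)^k}\leq\cN(r)^2\sum_{k\geq0}\Big(\frac\pi8\Big)^k\leq e\,\cN(r)^2.
\]

For the two other points, we use the following observation. Let $D,\gamma>0$. Assume that for each $k\geq0$, there is a subspace of dimension at most $k$ whose squared distance to every point of $\Phi(\cK-\cK)$ is at most $D(k+1)^{-\gamma}$. The eigenvalues $\alpha_1\geq\alpha_2\geq\dots$ of $\frac1L\sum_iv_i\otimes v_i$ then satisfy $\sum_{i>k}\alpha_i\leq D(k+1)^{-\gamma}$. Taking $k=\lfloor i/2\rfloor$ gives $\alpha_i\leq D(i/2)^{-1-\gamma}$. Hence
\begin{equation}\label{eqWidth}
\cI(\eps)\leq2\Big(\frac D\eps\Big)^{\frac1{1+\gamma}}\int_0^\infty\log\big(1+s^{-1-\gamma}\big)\dd s.
\end{equation}

(ii) For $k\geq4^n$, take the subspace $\Phi(B\R^M)$ given by Lemma \ref{lemmaGrid} with $N=\lfloor k^{1/n}/2\rfloor$. For smaller $k$, take $\{0\}$. Then \eqref{eqWidth} applies with $D=C_nKR^2$ and $\gamma=2/n$.

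(iii) Let $\mu$ be the distribution of $X_T$ when $b_1$ is replaced by $0$. It has a finite fourth moment. By Girsanov's theorem and the Cauchy--Schwarz inequality,
\begin{equation}\label{eqGirsanov}
\phi(m)^2\leq e^{T\|b_1\|_\infty^2}\int\phi^2\dd\mu
\end{equation}
for every Lipschitz function $\phi$ and every reachable $m$, and thus for all $m\in\cK$. Let $\tau_1\geq\tau_2\geq\dots$ be the eigenvalues of $\int\Phi\otimes\Phi\dd\mu$. By \eqref{eqRounding}, $\int|\Phi-\Phi\circ P|^2\dd\mu=O(N^{-2})$, and $\Phi\circ P$ takes at most $(2N)^n$ values. As above, this implies $\tau_i=O(i^{-1-2/n})$. Let $h$ be a unit vector orthogonal to the first $k$ eigenvectors. By \eqref{eqGirsanov} with $\phi=\langle h,\Phi\rangle$,
\[
\langle h,\Phi(v)\rangle^2\leq4e^{T\|b_1\|_\infty^2}\,\tau_{k+1},\qquad\forall v\in\cK-\cK.
\]
Thus \eqref{eqWidth} applies with $\gamma=1+2/n$.
\end{proof}

\section{Examples of cost functions}\label{section4}

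A linear cost $\phi(m)$, with $\phi$ Lipschitz, can be added to each of the following examples.

\subsection{Composition of linear costs}

Let $\chi(m)=f(\Phi(m))$, where $\Phi:\R^n\to\cH$ is $\sqrt K$-Lipschitz and $f:\cH\to\R$ is convex with a $1$-Lipschitz gradient. Both assumptions hold. After rescaling, this covers the convex costs of \cite[Lemma 4.1]{Pfe17}. Our bounds do not depend on the dimension of $\cH$, which may be infinite.

\subsection{Integral of interactions}

Let $\chi(m)=\frac12\iint k(x,y)\dd m(x)\dd m(y)$, where $k$ is a symmetric positive semidefinite kernel such that
\[
k(x,x)+k(y,y)-2k(x,y)\leq K|x-y|^2.
\]
This is the previous example, with $\Phi(x)=k(x,\cdot)$ in the reproducing kernel Hilbert space of $k$. With a linear term, it covers the squared kernel distance to a prescribed distribution.

\subsection{Smoothed maximum of linear costs}

Let $\chi(m)=K^{-1}\log\sum_i\exp(K\phi_i(m))$, for finitely many $1$-Lipschitz functions $\phi_i$. The second derivative in a direction $v\in\cM_0$ is $K$ times a variance of the numbers $\phi_i(v)$. It lies between $0$ and $K\|v\|^2$. Assumption \ref{hypA} therefore holds with the constant $K$, whatever the number of functions.

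\section{Lower bounds}\label{section5}

In this section, the state equation is
\begin{equation}\label{eqTest}
\dd X_t=u_t\dd t,\qquad X_0=0,\qquad U=[-1,1]^n,\qquad T=1.
\end{equation}
The set $\cK$ consists of all probability measures on $U$, and we can take $R=n+1$. Every standard problem has a deterministic optimal control, so we may assume that every pass returns a Dirac measure. A mixture of the results of $L$ passes then has at most $L$ atoms. This holds whatever the terminal conditions and the mixing rule. An initial Dirac measure counts as one more pass.

\paragraph{Test case 1: optimality of the exponent}

We adapt the classical sparsity argument on the simplex \cite{Jag13,Lan13}.

\begin{theorem}\label{theoLower}
For all $K>0$ and $L\geq1$, there exists a cost satisfying Assumptions \ref{hypA} and \ref{hypB} such that, for the state equation \eqref{eqTest}, every $m\in\cK$ with at most $L$ atoms satisfies
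\[
\chi(m)-\chi^*\geq c_nKL^{-1-2/n}.
\]
Hence, under either assumption, a method which returns a mixture of the results of its passes needs at least $c_n(K/\eps)^{n/(n+2)}$ passes in the worst case to reach accuracy $\eps$.
\end{theorem}

\begin{proof}
Let $k=\lceil(2L)^{1/n}\rceil$. Divide $U$ into $k^n$ equal cubes, with centers $x_i$. Set
\[
\Phi_i(x)=\sqrt K\max\big(1/k-|x-x_i|,0\big),\qquad
\mu=k^{-n}\sum_i\delta_{x_i},\qquad
\chi(m)=\tfrac12|\Phi(m-\mu)|^2.
\]
The sets $\{\Phi_i>0\}$ are disjoint balls. If $x$ and $y$ lie in two different balls, with indices $i$ and $j$, then $\Phi_i(x)+\Phi_j(y)\leq\sqrt K|x-y|$. It follows that $\Phi$ is $\sqrt K$-Lipschitz. Both assumptions hold, and $\chi^*=0$. If $m$ has at most $L$ atoms, at least $k^n/2$ balls contain no atom. Hence
\[
\chi(m)\geq\frac12\cdot\frac{k^n}2\cdot Kk^{-2n-2}=\frac K4\,k^{-n-2}.\qedhere
\]
\end{proof}

\paragraph{Test case 2: optimality of the effective dimension}

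The mapping $\Phi$ is now arbitrary. We use a counting argument of the kind employed in \cite{Vij22}.

\begin{proposition}\label{propLower}
Consider \eqref{eqTest}. Let $\Phi$ be $\sqrt K$-Lipschitz and let $0<\eps\leq K$. Assume that for every $\mu\in\cK$, the cost $\frac12|\Phi(m-\mu)|^2$ has an $\eps$-minimizer in $\cK$ with at most $L$ atoms. Then
\[
L\geq c_n\,\cI(\eps)/\log(2K/\eps).
\]
\end{proposition}

\begin{proof}
Let $\eta=\sqrt{\eps/K}/(4\sqrt n)$. We round the atoms to an $\eta$-net of $U$, and the weights to an $\eta$-net of the simplex of $\R^L$ for the $\ell^1$-norm. This leaves at most $(C_n/\eta)^{(n+1)L}$ measures, and moves $\Phi(m)$ by at most $2\sqrt{nK}\,\eta=\sqrt\eps/2$. By assumption, every point of $\Phi(\cK)$ is within $\sqrt{2\eps}$ of the image of a measure with at most $L$ atoms. Thus $\log\cN(2\sqrt\eps)\leq C_nL\log(2K/\eps)$. By \eqref{eqScaling} and Proposition \ref{propI}(i),
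\[
\cI(\eps)\leq64\,\cI(64\eps)\leq64\big(1+2\log\cN(2\sqrt\eps)\big),
\]
and the result follows.
\end{proof}

\paragraph{Test case 3: slowness of the gradient method}

We check that the method of \cite{Pfe17} does not reach these rates, because of the zigzagging described in \cite{CC68}. Let $n=1$ and
\[
\chi(m)=\int\max(1-x^2,0)\dd m(x)+\Big(\int x\dd m(x)\Big)^2.
\]
Both assumptions hold. On $\cK$, this cost is $1-\Var(m)$, and $\chi^*=0$. We run the gradient method with exact line search from $m^0=\delta_0$. Let $y_\ell=\int(1-x^2)\dd m^\ell$ and $r_\ell=|\int x\dd m^\ell|$. Each pass returns $\delta_1$ or $\delta_{-1}$, on the side opposite to the mean. The stepsize $\theta_\ell$ minimizes $(1-\theta)y_\ell+(r_\ell-\theta(1+r_\ell))^2$, so that
\[
r_{\ell+1}=\frac{y_\ell}{2(1+r_\ell)},\qquad
\theta_\ell=\frac{r_\ell+r_{\ell+1}}{1+r_\ell},\qquad
y_{\ell+1}=(1-\theta_\ell)y_\ell.
\]
We obtain successively $r_\ell\leq\frac12$, $1-\theta_\ell\geq\frac13$, $r_\ell\leq\frac32y_\ell$ and $\theta_\ell\leq2y_\ell$. Thus $1/y_{\ell+1}-1/y_\ell\leq6$, and
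\[
\chi(m^\ell)-\chi^*\geq\frac1{6\ell+1},\qquad\forall\ell\geq0.
\]

\paragraph{Conclusion}

Under either of our two assumptions, the worst-case number of passes for methods based on mixtures is of exact order $\eps^{-n/(n+2)}$, whereas it is of order $1/\eps$ for the gradient method. We do not know whether Theorem \ref{theoA} remains true when Assumption \ref{hypA} is only required for probability measures, nor whether the exponent in Proposition \ref{propI}(iii) is optimal.

\end{document}
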